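\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Sequential Trimming for No-Rescue Effects\\ under a Common Copula:\\ Identification and the $n/\log n$ Visit Threshold}
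\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rescue medication follows a deterministic rule, the treatment effect without rescue is usually extrapolated from a Gaussian repeated-measures model or bounded through sensitivity parameters.
We study randomized trials with $K$ visits in which the no-rescue trajectories have continuous margins and the same, otherwise arbitrary, copula in both arms.
We obtain three results.
(i) For any known absorbing rescue rule, an additive effect on the final outcome is identified whenever a positive fraction of rank trajectories escapes rescue in both arms.
Under an outcome-support condition, we also give the sharp set for a non-additive mean contrast.
(ii) For threshold rules, removing the worst patients from both arms by common visit-specific quotas gives confidence sets that are valid for all $K$ and all sample sizes $n$.
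If the escaping fraction is bounded below and the outcome variance is bounded, an additive effect is estimated with error of order $n^{-1/2}+e^{-cn/K}$, without any Markov, density, or smoothness condition.
(iii) In this class, $n/\log n$ is the exact order of the number of visits that permits root-$n$ estimation.
Beyond a constant multiple of it, no estimator has uniform error $o(n^{-1/3})$, and for $K\ge n^{1+\epsilon}$ none is uniformly consistent.
\end{abstract}

\section{Introduction}

Many trials require rescue medication as soon as a monitored measurement exceeds a limit.
The effect that treatment would have had without rescue is a hypothetical estimand in the sense of \citet{ich}.
At a triggering history nobody continues unrescued, so inverse probability weighting is unavailable.
An effective treatment also changes who is rescued, so the remaining patients in the two arms are not comparable.

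The usual response is to extrapolate.
The mixed model for repeated measures (MMRM) is commonly fitted with Gaussian trajectories, arm-specific means, and one unstructured covariance matrix \citep{mallinckrodt}.
Under deterministic rescue, such analyses rely on regressions remaining correct at histories where they cannot be fitted \citep{olarte}.
Recent guarantees for high-dimensional threshold censoring also assume normality \citep{bhattacharyya}.

The alternative is to report bounds.
\citet{tamano} shows that the unidentified part of a no-rescue mean consists of the effects of withholding rescue at first crossing.
That paper derives sharp bounds and confidence intervals from restrictions on these effects, for a fixed number of visits.
\citet{khan} and \citet{koo} obtain bounds from smoothness.
These results raise the question of whether randomization can deliver the \emph{contrast} between arms while the prognosis of rescued patients is left unmodeled.

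For a single selection step, a classical device is to discard additional subjects until both groups are selected alike.
It appears as artificial censoring \citep{lrw,linying}, as trimming in type~3 Tobit models \citep{honore}, and as truncation by the number of contact attempts \citep{behaghel}.
\citet{lee} and \citet{permutt} trim on the final outcome instead.
Invariance of ranks or copulas is likewise an established source of identification \citep{athey,arellano,callaway}.
Our identification argument iterates these ideas over visits.

Iteration creates a statistical difficulty.
Aligning the arms at one visit requires the treatment effects at all earlier visits, each of which was estimated on a sample selected by the previous estimates.
A direct perturbation argument loses a constant factor at every visit and needs density conditions at every threshold.
It therefore says little about a trial with many visits.

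In this paper, we determine how many visits can be tolerated when the two arms share a copula.
The model contains the common-covariance MMRM, but leaves the dependence and all continuous margins arbitrary.
Our estimator never estimates the intermediate effects.
It removes a preset number of the worst remaining patients at each visit.
Because it uses only ranks, it selects both arms in the same way.
Because one patient can alter at most one member of the retained set, errors do not compound.

There are three contributions.
First, for general rescue rules, we identify additive effects when some rank trajectories escape rescue in both arms, and give sharp bounds for other mean contrasts under outcome overlap.
Second, for threshold rules, we give finite-sample confidence sets and a data-driven choice of quotas.
With the escape probability bounded below and bounded outcome variance, these attain the root-$n$ rate for additive effects up to order $n/\log n$ visits.
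Third, we prove that no procedure extends this order.
To our knowledge, the second and third results have no counterpart in the work above.

Section~\ref{sec:setup} states the model.
Sections~\ref{sec:structure} and~\ref{sec:computation} treat identification and trimming.
Section~\ref{sec:inference} contains the upper and lower bounds, and Section~\ref{sec:discussion} discusses limitations.
All proofs are in Appendix~\ref{app:proofs}.

\section{Problem setup}
\label{sec:setup}

This section describes the data and the assumption that links the arms.

\subsection{Observed data}

For arm $a\in\{0,1\}$, let $Z^a=(L_1^a,\ldots,L_K^a,Y^a)$ be the trajectory with rescue withheld throughout.
Each state $L_k^a$ is a finite-dimensional real vector, and the final outcome $Y^a$ is real and integrable.
Write $\bar L_k^a=(L_1^a,\ldots,L_k^a)$.
A known measurable function of $(a,\bar L_k^a)$ determines whether visit $k$ triggers rescue.
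Let $T^a$ be the first triggering visit, with $T^a=K+1$ if there is none.

We assume randomization and the temporal consistency condition of \citet{tamano}.
Thus patients are independent, and a patient in arm $a$ reveals a copy of
\begin{equation}
\label{eq:record}
T^a,\qquad \bar L^a_{T^a\wedge K},\qquad\text{and } Y^a \text{ if } T^a>K.
\end{equation}
Measurements after rescue may be recorded, but their law is unrestricted.
Let $P$ denote the observed laws in the two arms.
The targets are $\theta_a=\EE[Y^a]$ and $\Delta=\theta_1-\theta_0$.

\subsection{Common copula}

We separate each trajectory into its margins and its ranks.

\begin{assumption}[Continuous margins]
\label{ass:continuous}
Every scalar coordinate $Z_j^a$ has a continuous distribution function $F_{a,j}$.
\end{assumption}

The quantile function $Q_{a,j}$ is then strictly increasing on $(0,1)$.
The rank $U_j^a=F_{a,j}(Z_j^a)$ is uniform, and $Z_j^a=Q_{a,j}(U_j^a)$ almost surely.
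The law $\Lambda_a$ of the rank vector is the copula of arm $a$.
For the outcome coordinate we write $F_a$ and $Q_a$.
The map $h=Q_1\circ F_0$ sends a control outcome to the treated outcome of the same population rank, and $h(y)-y$ is the shift function of \citet{doksum}.

\begin{assumption}[Common copula]
\label{ass:copula}
$\Lambda_0=\Lambda_1$.
\end{assumption}

This holds for Gaussian trajectories with a common correlation matrix.
It also holds if treatment transforms each coordinate by its own strictly increasing map, whatever the law of the control trajectory.
It concerns distributions, so individual patients need not keep their ranks.
For inference we allow the weaker condition $\TV(\Lambda_0,\Lambda_1)\le\gamma$, where $\TV$ is total variation distance and $\gamma\ge0$ is a declared sensitivity parameter.

We call the effect \emph{additive} if $Y^1$ has the law of $Y^0+\Delta$.
This restricts only the final outcome.

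To compare the two selections, draw $U\sim\Lambda_0$ and set $Z_j^a=Q_{a,j}(U_j)$ for both arms.
Under this coupling, define
\begin{equation}
\label{eq:pi}
T^\ast=T^0\wedge T^1,\qquad
\pi=\PP(T^\ast>K),\qquad
\omega=\PP(T^0\le K,\ T^1\le K).
\end{equation}
Thus $\pi$ is the fraction of rank trajectories that escape rescue in both arms, and $\omega$ is the fraction rescued in both.
The condition $\pi>0$ is compatible with rescue being certain at every triggering history.

\section{Structural reduction}
\label{sec:structure}

This section shows that the observed law determines the coupled trajectories until one of them is rescued.

\subsection{Treatment contrasts}

Bounds for non-additive effects use a condition on the outcome values seen among trajectories that escape rescue.

\begin{assumption}[Outcome overlap]
\label{ass:overlap}
We have $\pi>0$.
In each arm, the support of $Y^a$ is an interval and equals the support of $Y^a$ given $T^\ast>K$.
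\end{assumption}

\begin{theorem}[Identification and sharp bounds]
\label{thm:identification}
Under Assumptions~\ref{ass:continuous} and~\ref{ass:copula}:
\begin{enumerate}[label=(\roman*)]
\item
$P$ determines $\pi$, $\omega$, and the law of $(Y^0,Y^1)$ on $\{T^\ast>K\}$.
If $\pi>0$, an additive effect is identified by $\Delta=\EE[Y^1-Y^0\mid T^\ast>K]$.
\item
If Assumption~\ref{ass:overlap} is also imposed, $P$ determines $d(y)=h(y)-y$ on the interior $I_0$ of the support of $Y^0$.
It also determines
\[
\Delta_{\mathrm{obs}}=\EE\bigl[d(Y^0);\ T^0>K\text{ or }T^1>K\bigr].
\]
The sharp identified set for $\Delta$ is an interval with endpoints
\begin{equation}
\label{eq:sharp}
\Delta_{\mathrm{obs}}+\omega\inf_{I_0}d
\qquad\text{and}\qquad
\Delta_{\mathrm{obs}}+\omega\sup_{I_0}d ,
\end{equation}
where the products are zero if $\omega=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:identification}.
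The range-only interval for $\Delta$ has width equal to the outcome range times the sum of the two rescue probabilities \citep{tamano}.
The width of \eqref{eq:sharp} is the range of the \emph{effect} times the probability of rescue in \emph{both} arms.
Under outcome overlap, additivity can itself be checked from $P$.

\begin{example}[Nonlinear prognosis]
Let $K=1$, let $X$ be uniform on $(0,1)$, and set $L_1^a=X-a/2$ and $Y^a=X^2$.
Rescue occurs if $L_1^a>1/2$.
The effect is additive with $\Delta=0$, and Theorem~\ref{thm:identification} recovers it by comparing the arms on $\{X\le1/2\}$.
The range-only interval is $[-5/24,7/24]$.
With equal arm sizes, the common-covariance MMRM has limiting pooled slope $17/18$.
Its contrast therefore converges to $1/3-1/12-(17/18)/4=1/72$, so it is inconsistent.
\end{example}

\subsection{Arm-specific means}

The same argument can compare one arm with its own time shift.
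From now on, rescue is triggered by a threshold.

\begin{assumption}[Threshold rule]
\label{ass:threshold}
Each $L_k^a$ is scalar, and visit $k$ triggers rescue if $L_k^a>\ell_{a,k}$, for a constant $\ell_{a,k}\le\infty$.
\end{assumption}

The scalar may be a derived score, such as change from baseline.
Several criteria checked at one visit can be counted as separate visits.
On the rank scale, the threshold is $u_{a,k}=F_{a,k}(\ell_{a,k})$.

\begin{corollary}[Stationary ranks]
\label{cor:stationary}
Fix an arm $a$ satisfying Assumptions~\ref{ass:continuous} and~\ref{ass:threshold}, and write $L_{K+1}^a=Y^a$.
Suppose $(L_1^a,\ldots,L_K^a)$ and $(L_2^a,\ldots,L_{K+1}^a)$ have the same copula, which has a positive density.
If $\ell_{a,1}=\infty$ and every $u_{a,k}$ is positive, then the data from this arm identify the laws of $L_1^a,\ldots,L_K^a$ and $Y^a$ separately, and hence $\theta_a$.
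\end{corollary}

The proof is in Appendix~\ref{pf:stationary}.
The margins may change arbitrarily over time, and one rescue-free visit suffices for any $K$.

\section{Computational reduction}
\label{sec:computation}

This section replaces the unknown transformations at the $K$ visits by $K$ integer quotas.
We work under Assumptions~\ref{ass:continuous} and~\ref{ass:threshold}, so ties have probability zero.

\subsection{Sequential trimming}

Let $\cX$ be a sample of $n$ complete no-rescue trajectories from one arm.
Let $m=(m_1,\ldots,m_K)$ be nonnegative integers with
\[
r=n-\sum_{k=1}^K m_k\ge1 .
\]
For $k=1,\ldots,K$, remove the $m_k$ remaining patients with the largest $L_k$.
The $r$ patients left form the \emph{ideal} retained set $\Trim(\cX,m)$.
This is the construction of tolerance regions due to \citet{wald} and \citet{tukey}.

The ideal set may contain rescued patients.
The \emph{observable} version removes the $\max\{m_k,x_k\}$ largest at visit $k$, where $x_k$ is the number of remaining patients who trigger rescue there.
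If too few patients remain, all are removed.
The resulting set $R$ depends only on the records \eqref{eq:record}, and all its outcomes are observed.

For a boundary $b=(b_1,\ldots,b_K)$, let $T(b)$ be the first visit at which a trajectory exceeds $b$, or $K+1$ if it never does.

\begin{proposition}[Stability of trimming]
\label{prop:trim}
For samples without ties:
\begin{enumerate}[label=(\roman*)]
\item
If two samples differ in one patient, their ideal retained sets share at least $r-1$ unchanged patients.
\item
$R\subseteq\Trim(\cX,m)$.
\item
Let $b_k\le\ell_{a,k}$ for all $k$, and let $N_k$ count the patients in $\cX$ with $T(b)=k$.
Then $r-|R|\le\sum_k(N_k-m_k)_+$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:trim}.
Part (i) is the reason that errors do not grow with $K$.
It rests on a monotonicity property familiar from substitutable choice rules in matching \citep{hatfield}.
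Part (ii) shows that rescue hides a known number of members of the ideal set and has no other effect on it.

\subsection{Choice of quotas}

The quotas must absorb nearly all rescues without exhausting the sample.
We take $2n$ patients per arm and use half of them to choose the quotas.
Algorithm~\ref{alg:trim} has no tuning parameter and needs $O(Kn\log n)$ operations.

\begin{algorithm}[htb]
\caption{Sequential trimming with pilot quotas}
\label{alg:trim}
\begin{algorithmic}[1]
\State Split each arm into a pilot sample and an analysis sample, each of size $n$.
\State For $k=1,\ldots,K$, let $x_{a,k}$ count the remaining pilot patients of arm $a$ who trigger at visit $k$.
Set $q_k=1+\max\{x_{0,k},x_{1,k}\}$ and remove the $q_k$ largest from each pilot sample.
If nobody remains, stop, set $r=0$, and report uninformative confidence sets.
\State Set $r_0=n-\sum_kq_k$ and $m_k=q_k+\lfloor (r_0/4)(q_k/n+1/K)\rfloor$.
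\State Apply observable trimming with quotas $m$ to both analysis samples.
\State Return the retained sets $R_0,R_1$, the size $r=n-\sum_km_k$, and the deficit $D=2r-|R_0|-|R_1|$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Adequacy of the quotas]
\label{prop:quota}
Under Assumptions~\ref{ass:continuous} and~\ref{ass:threshold}, suppose $\pi\ge\pi_0>0$ and $\TV(\Lambda_0,\Lambda_1)\le\pi_0/10$.
There are $c_1,C_1>0$, depending only on $\pi_0$, such that for all $n$ and $K$,
\[
\PP\bigl(r\ge\pi_0n/4\ \text{ and }\ D\le ne^{-c_1n/K}\bigr)\ge1-C_1e^{-c_1n/K}.
\]
\end{proposition}

The proof is in Appendix~\ref{pf:quota}.
Taking the larger count at every visit could make the two pilot samples drive each other to extinction.
We exclude this by a quantitative form of the barrier comparison of \citet{loynes}, valid for arbitrary dependence.

\section{Statistical inference}
\label{sec:inference}

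This section establishes coverage, then accuracy, and finally the limits on any procedure.

\subsection{Finite-sample coverage}

Let $Y_{a,i}$ be the outcomes in the analysis samples.
Define
\[
N_a(y)=\#\{i\in R_a:Y_{a,i}\le y\},\qquad
\Psi(\delta)=\sum_{i\in R_0}\sum_{j\in R_1}\sign(Y_{1,j}-Y_{0,i}-\delta).
\]
For $\alpha\in(0,1)$, set
\begin{equation}
\label{eq:interval}
\cI_n=\Bigl\{\delta:\ |\Psi(\delta)|/r\le2\sqrt{n\log(2/\alpha)}+2n\gamma+D\Bigr\}.
\end{equation}
Since $\Psi$ is nonincreasing, $\cI_n$ is an interval.
When both retained sets are nonempty, it contains the median $\hat\Delta$ of the differences $Y_{1,j}-Y_{0,i}$.
This is the estimator of \citet{hodges} applied after trimming.

\begin{theorem}[Coverage for every number of visits]
\label{thm:coverage}
Under Assumptions~\ref{ass:continuous} and~\ref{ass:threshold}, suppose $\TV(\Lambda_0,\Lambda_1)\le\gamma$.
Conditionally on any quotas with $r\ge1$ chosen independently of the analysis samples, each of the following holds with probability at least $1-\alpha$.
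\begin{enumerate}[label=(\roman*)]
\item
Simultaneously for all $y$ with $0<F_0(y)<1$,
\[
|N_1(h(y))-N_0(y)|\le\sqrt{2n\log(4n/\alpha)}+1+n\gamma+D.
\]
\item
If the outcomes lie in $[0,1]$, then
\[
\Bigl|\sum_{j\in R_1}Y_{1,j}-\sum_{i\in R_0}Y_{0,i}-r\Delta_w\Bigr|
\le\sqrt{n\log(2/\alpha)}+n\gamma+D.
\]
Here $\Delta_w=\int_0^1\{Q_1(u)-Q_0(u)\}w(u)\dd u$, for a probability density $w\le n/r$ determined by $\Lambda_0$, $n$, and the quotas.
\item
If the effect is additive, then $\Delta\in\cI_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:coverage}.
Parts (i) and (ii) do not require additivity.
They give a band for the shift function and an interval for a weighted average of no-rescue quantile effects.
No lower bound on $\pi$ is needed, because poor quotas show up in the observed $r$ and $D$.
The copula discrepancy is charged once, however many visits there are.

\subsection{Accuracy}

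We now bound the length of the interval for an additive effect.

\begin{theorem}[Upper bound]
\label{thm:upper}
Under Assumptions~\ref{ass:continuous} and~\ref{ass:threshold}, suppose the effect is additive, $\Var(Y^0)\le\sigma^2$, $\pi\ge\pi_0>0$, and $\TV(\Lambda_0,\Lambda_1)\le\gamma$.
Use Algorithm~\ref{alg:trim} and put
\[
\varepsilon_n=\sqrt{\log(2/\alpha)/n}+e^{-c_1n/K}+\gamma .
\]
There is $C_2$, depending only on $\pi_0$, such that whenever $C_2\varepsilon_n\le1$,
\[
\PP\bigl\{\hat\Delta\in\cI_n\subseteq[\Delta-C_2\sigma\varepsilon_n,\ \Delta+C_2\sigma\varepsilon_n]\bigr\}
\ge1-\alpha-C_1e^{-c_1n/K}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:upper}.
Under a common copula, $\hat\Delta$ is therefore uniformly consistent when $K=o(n)$.
It is uniformly root-$n$ consistent when $K\le2c_1n/\log n$, which is the rate available with no rescue at all.
The procedure uses neither $\pi_0$ nor $\sigma$.

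\subsection{Lower bounds}

The restriction on $K$ cannot be removed by a better estimator.
Let $\mathcal M(K,\pi_0)$ consist of the models satisfying Assumptions~\ref{ass:continuous}, \ref{ass:copula}, and~\ref{ass:threshold}, with all thresholds known to be zero, an additive effect, $\Var(Y^0)\le2$, and $\pi\ge\pi_0$.
Define
\[
\mathcal R_{n,K}(x)=\inf_{\tilde\Delta}\ \sup_{\mathcal M(K,\pi_0)}\PP(|\tilde\Delta-\Delta|\ge x),
\]
where $\tilde\Delta$ ranges over all estimators based on $2n$ patients per arm.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix $\pi_0\in(0,1)$, and let $K=K_n$.
\begin{enumerate}[label=(\roman*)]
\item
There is $C_3$, depending only on $\pi_0$, such that $K_n\ge C_3n/\log n$ implies
\[
\liminf_{n\to\infty}\mathcal R_{n,K_n}(n^{-1/3}/2)\ge1/2.
\]
\item
For each $\epsilon>0$ there is $\delta>0$ such that $K_n\ge n^{1+\epsilon}$ implies
\[
\liminf_{n\to\infty}\mathcal R_{n,K_n}(\delta/2)\ge1/2.
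\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:lower}.
Theorems~\ref{thm:upper} and~\ref{thm:lower} locate the end of the root-$n$ regime at $n/\log n$ visits, up to constants.
In the hard models, each visit concerns its own group of about $2n/K$ patients per arm.
With much fewer than $\log n$ patients in a group, ranks cannot align the two arms accurately enough.

\section{Discussion}
\label{sec:discussion}

The common-covariance MMRM combines a comparison between arms with a Gaussian model for prognosis.
Under threshold rescue, the second ingredient is unnecessary for root-$n$ estimation of the contrast.
A common copula and an additive final effect suffice up to order $n/\log n$ visits, given bounded outcome variance and an escape probability bounded below.

The common copula remains an assumption.
It can be contradicted on the common risk sets, but cannot be verified on trajectories hidden by rescue.
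A treatment that creates responders and non-responders may violate it.
The parameter $\gamma$ allows for departures, although total variation is a demanding distance for long trajectories.
Discrete scores and outcomes are not covered.
The bounds of \citet{tamano} need neither continuous margins nor a link between arms.

Several questions remain open.
The constants are conservative, and we report no simulations.
We give no estimation rate for the endpoints in \eqref{eq:sharp}, for Corollary~\ref{cor:stationary}, or for rules other than thresholds.
Finally, the boundary for consistency is located only between $o(n)$ and $n^{1+\epsilon}$ visits.

\appendix
\section{Omitted proofs}
\label{app:proofs}

This appendix proves the results in the order stated.
Unnumbered constants $c,C>0$ depend only on $\pi_0$ and may change between lines.

\subsection{Proof of Theorem~\ref{thm:identification}}
\label{pf:identification}

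We use the coupling that defines \eqref{eq:pi}, and write $L_{K+1}^a=Y^a$.

\emph{Part (i).}
We construct from $P$ sets $B_{a,k}$ and maps $\phi_{a,k}$ such that, almost surely,
\[
\{T^\ast\ge k\}=\{\bar L_{k-1}^a\in B_{a,k}\},\qquad
\bar L_{k-1}^{1-a}=\phi_{a,k}(\bar L_{k-1}^a)\ \text{ on this event}.
\]
For $k=1$ the histories are empty and there is nothing to construct.
Suppose the construction has reached $k$.
If $\PP(T^\ast\ge k)=0$, all later sets can be taken empty.
Otherwise, for a coordinate $j$ of $L_k$, put
\[
G_a(x)=\PP(T^a\ge k,\ \bar L_{k-1}^a\in B_{a,k},\ Z_j^a\le x).
\]
This is determined by $P$, because $L_k^a$ is observed when $T^a\ge k$.
With $H(u)=\PP(T^\ast\ge k,\ U_j\le u)$, we have
\begin{equation}
\label{eq:G}
G_a=H\circ F_{a,j},\qquad G_0(Z_j^0)=H(U_j)=G_1(Z_j^1).
\end{equation}
The generalized inverse satisfies $G_a^{-1}(G_a(Z_j^a))=Z_j^a$ almost surely on $\{T^\ast\ge k\}$.
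Hence $Z_j^{1-a}=G_{1-a}^{-1}(G_a(Z_j^a))$ there.
Doing this for every coordinate defines $\phi_{a,k+1}$.
For $k\le K$, evaluating both known triggers then defines $B_{a,k+1}$.

At $k=K+1$ we obtain $\pi$ and the law of $(Y^0,Y^1)$ on $\{T^\ast>K\}$.
Also $\omega=1-\PP(T^0>K)-\PP(T^1>K)+\pi$.
For an additive effect, $Q_1=Q_0+\Delta$, so $Y^1-Y^0=\Delta$ under the coupling.

\emph{Part (ii).}
Outcome overlap makes $H$ strictly increasing for the outcome coordinate.
By \eqref{eq:G}, $h=G_1^{-1}\circ G_0$ on $I_0$.
It is an increasing homeomorphism between the interiors of the two supports, which are determined by $P$.
Inclusion--exclusion gives
\[
\Delta_{\mathrm{obs}}=\EE[d(Y^0);T^0>K]+\EE[d(h^{-1}(Y^1));T^1>K]-\EE[d(Y^0);T^\ast>K],
\]
and each term is determined by $P$.
Since $\Delta=\EE[d(Y^0)]$, the remainder lies between $\omega\inf d$ and $\omega\sup d$.

For sharpness, take any continuous law $\mu$ with compact support in $I_0$.
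On $\{T^0\le K,T^1\le K\}$, replace $Y^0$ by an independent draw from $\mu$, and keep $Y^1=h(Y^0)$.
The margins stay continuous, the two rank vectors still coincide, and outcome overlap is preserved.
The records \eqref{eq:record} do not change.
Drawing the post-rescue data from their observed conditional law given the record therefore reproduces all of $P$.
The new contrast is $\Delta_{\mathrm{obs}}+\omega\int d\dd\mu$.
These values form a convex set, and continuity of $d$ shows that they approach both endpoints. \qed

\subsection{Proof of Corollary~\ref{cor:stationary}}
\label{pf:stationary}

Drop the arm index, and let $F_k$ be the distribution function of $L_k$.
Regard $(L_1,\ldots,L_K)$ and $(L_2,\ldots,L_{K+1})$ as two arms with $K-1$ decision visits and thresholds $\ell_k$ and $\ell_{k+1}$.
Their records \eqref{eq:record} are both observed, the second because nobody is rescued at visit one.
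The preceding proof uses only the separate laws of the two records.
By \eqref{eq:G}, it identifies $H_k\circ F_k$ and $H_k\circ F_{k+1}$ for $k\le K$, where
\[
H_k(u)=\PP(U_j\le u_j\wedge u_{j+1}\text{ for all }j<k,\ U_k\le u).
\]
The positive density makes $H_k$ strictly increasing, and it is continuous.
If $F_k$ is known, the first composition determines $H_k$, and the second then determines $F_{k+1}$.
Induction starts from the observed $F_1$. \qed

\subsection{Proof of Proposition~\ref{prop:trim}}
\label{pf:trim}

A patient survives step $k$ exactly when at least $m_k$ remaining patients have larger $L_k$.
Induction over visits therefore gives
\begin{equation}
\label{eq:monotone}
\cX'\subseteq\cX\ \text{ and }\ m'\ge m
\quad\Longrightarrow\quad
\Trim(\cX',m')\subseteq\Trim(\cX,m).
\end{equation}

\emph{Part (i).}
Delete the patient in which the samples differ.
Trimming the other $n-1$ leaves $r-1$ patients, who belong to both ideal sets by \eqref{eq:monotone}.

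\emph{Part (ii).}
Put $o_k=(x_k-m_k)_+$.
Then $R=\Trim(\cX,m+o)$, and \eqref{eq:monotone} applies.
Moreover, $r-|R|\le\sum_ko_k$.

\emph{Part (iii).}
Let $s_k$ count the patients who remain after observable step $k$ and have $T(b)\le k$, with $s_0=0$.
Among those entering step $k$, let $y$ exceed $b_k$, and let $z$ of these have $T(b)<k$.
Then $x_k\le y\le z+N_k$, so $o_k\le(y-m_k)_+$.
These $y$ patients are the largest, so $(y-m_k)_+-o_k$ of them survive the step.
Consequently,
\[
s_k\le s_{k-1}-z+(y-m_k)_+-o_k\le s_{k-1}+(N_k-m_k)_+-o_k .
\]
Summing and using $s_K\ge0$ gives $\sum_ko_k\le\sum_k(N_k-m_k)_+$. \qed

\subsection{Proof of Proposition~\ref{prop:quota}}
\label{pf:quota}

We need two lemmas.
The first is the sequential form of statistically equivalent blocks \citep{tukey,fraser}.

\begin{lemma}[Equivalent blocks]
\label{lem:blocks}
Take $n$ independent points from a law $\Lambda$ with continuous margins, and let $E_0$ be the whole space.
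At step $i\le n$, choose a coordinate as a function of the earlier cut values.
Remove the remaining point that is largest in this coordinate, and call that value the cut.
Let $E_i$ be the part of $E_{i-1}$ at or below the cut, and put $E_{n+1}=\varnothing$.
Then the probabilities $S_i=\Lambda(E_{i-1}\setminus E_i)$ are jointly distributed as the $n+1$ spacings of $n$ independent uniforms.
\end{lemma}

\begin{proof}
Given the first $i-1$ cuts, the remaining points are independent with law $\Lambda(\cdot\mid E_{i-1})$, whose margins are continuous.
Thus $\Lambda(E_i)/\Lambda(E_{i-1})$ is distributed as the maximum of $n-i+1$ uniforms, independently of the past.
Uniform order statistics, read downward, obey the same recursion.
\end{proof}

\begin{lemma}[Boundary comparison]
\label{lem:loynes}
Let $b,b'$ be boundaries on visits $1,\ldots,K'$, and put $A=\{k:b_k<b_k'\}$.
Under any law of the trajectory,
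\[
\PP\{T(b\vee b')>K'\}-\PP\{T(b)>K'\}\le\PP\{T(b)\in A\}-\PP\{T(b')\in A\}.
\]
\end{lemma}

\begin{proof}
If $T(b')=k\in A$, then $T(b)=j\le k$.
When $j<k$, the value at visit $j$ lies in $(b_j,b_j']$, so $j\in A$.
Hence $\{T(b')\in A\}\subseteq\{T(b)\in A\}$.
A trajectory that crosses $b$ but never $b\vee b'$ has $T(b)\in A$ and $T(b')\notin A$.
It therefore lies in the difference of these two events.
\end{proof}

Set $\eta=\pi_0/100$ and $s=\eta n/K$.
We may assume $s\ge1$, since otherwise the proposition is trivial for large $C_1$.
We work on the rank scale.

\emph{Step 1: block probabilities.}
At visit $k$, the pilot can be run by repeatedly removing the largest patient from each arm.
It moves to the next visit once both patients just removed lie at or below their thresholds.
This takes $q_k$ steps.
Conditionally on the other arm's pilot sample, Lemma~\ref{lem:blocks} applies to each arm.
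If the sample runs out, count step $n+1$ as a cut at $-\infty$.
If the pilot ends earlier, continue with any fixed coordinate to define all $n+1$ blocks.

Let $S_I$ be the total probability of a run $I$ of consecutive blocks in arm $a$, and define
\[
\Xi_a=\sum_I\bigl(\,\bigl|nS_I-|I|\bigr|-\eta|I|-s\bigr)_+ .
\]
The sum is over all runs, so it also controls those selected by the data.
For a fixed run of length $q\le n$, $S_I$ has the law of the $q$th uniform order statistic.
Binomial Chernoff bounds give
\[
\PP(|nS_I-q|>\eta q+x)\le2\exp\{-\eta(\eta q+x)/4\},\qquad x\ge0 .
\]
The run of length $n+1$ contributes zero.
Integrating over $x\ge s$ and summing over lengths and starting points gives
\begin{equation}
\label{eq:xi}
\EE[\Xi_a]\le Cne^{-cn/K}.
\end{equation}
Hence $\mathcal G=\{\Xi_0\vee\Xi_1\le\eta n\}$ has probability at least $1-Ce^{-cn/K}$.

\emph{Step 2: the pilot is not exhausted.}
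Fix pilot samples in $\mathcal G$.
Let $K'$ be the last visit processed, and let $b_k^a\le u_{a,k}$ be the last cut at visit $k\le K'$.
The $q_k$ blocks of that visit form the event $\{T(b^a)=k\}$.
Write $W_{a,k}/n$ for its $\Lambda_a$-probability, and $V_{a,k}/n$ for that of its last block.
Since $\sum_kq_k\le n+1$ and $K\le Ks=\eta n$,
\begin{equation}
\label{eq:WV}
\sum_{k\le K'}|W_{a,k}-q_k|\le4\eta n,\qquad
\sum_{k\le K'}V_{a,k}\le4\eta n .
\end{equation}

At each visit choose an arm attaining $\max_ax_{a,k}$, and raise its cut $b_k^a$ to $u_{a,k}$.
Call the resulting boundaries $\tilde b^0$ and $\tilde b^1$.
In the chosen arm, all earlier cuts at that visit exceed $u_{a,k}$.
Thus $T(\tilde b^a)$ and $T(b^a)$ differ only on last blocks, and \eqref{eq:WV} gives
\[
\sum_{k\le K'}\bigl|\Lambda_a\{T(\tilde b^a)=k\}-q_k/n\bigr|\le12\eta .
\]
For every $A\subseteq\{1,\ldots,K'\}$, it follows that
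\[
\Lambda_0\{T(\tilde b^0)\in A\}-\Lambda_0\{T(\tilde b^1)\in A\}\le24\eta+\pi_0/10 .
\]
By construction, $\tilde b_k^0\vee\tilde b_k^1\ge u_{0,k}\wedge u_{1,k}$.
Lemma~\ref{lem:loynes} now yields
\[
\pi_0\le\Lambda_0\{T(\tilde b^0\vee\tilde b^1)>K'\}
\le1-\frac1n\sum_{k\le K'}q_k+36\eta+\pi_0/10 .
\]
At least $\pi_0n/2$ pilot patients therefore remain in each arm.
Hence $K'=K$ and $r_0\ge\pi_0n/2$.
The quotas add at most $r_0/2$ removals, so $r\ge\pi_0n/4$.

\emph{Step 3: the deficit.}
On $\mathcal G$ we have $r_0/(4n)\ge12\eta$, and so $m_k\ge(1+12\eta)q_k+11s$.
Let $N_{a,k}$ count the analysis patients with $T(b^a)=k$.
Given the pilot, it is binomial with mean $W_{a,k}$, and
\[
(N_{a,k}-m_k)_+\le\{N_{a,k}-(1+\eta)W_{a,k}-s\}_+ +2\{W_{a,k}-(1+\eta)q_k-s\}_+ .
\]
The first term has conditional mean at most $Ce^{-cs}$, by the Chernoff bound.
The second terms sum to at most $2\Xi_a$.
Proposition~\ref{prop:trim}(iii) and \eqref{eq:xi} give $\EE[D;\mathcal G]\le Cne^{-cn/K}$.
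Markov's inequality completes the proof, with $c_1$ equal to half the smallest exponent constant above. \qed

\subsection{Proof of Theorem~\ref{thm:coverage}}
\label{pf:coverage}

Fix the quotas, and let $R_a^\ast$ be the ideal retained sets.
They are the same function of the rank vectors in both arms.
If $\Lambda_0=\Lambda_1$, the two collections of retained outcome ranks are therefore independent and identically distributed.
The mean counting measure of the retained outcome ranks under $\Lambda_0$ has mass $r$ and is at most $n$ times Lebesgue measure.
Write its density as $rw$.

Consider a statistic of the two ideal sets that changes by at most $B$ when one retained outcome is replaced.
By Proposition~\ref{prop:trim}(i), replacing any of the $2n$ analysis patients changes it by at most $B$.
This has two consequences.
First, the bounded-differences inequality \citep{mcdiarmid} bounds the probability of a deviation $x$ from its mean, in either given direction, by
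\begin{equation}
\label{eq:mcdiarmid}
\exp\{-x^2/(nB^2)\}.
\end{equation}
Second, its mean is within $Bn\gamma$ of the mean obtained when $\Lambda_1$ is replaced by $\Lambda_0$.
Indeed, the two versions of each arm-one rank vector can be coupled to differ with probability at most $\gamma$.

\emph{Part (i).}
Choose $0=v_0<\cdots<v_r=1$ with $r\int_0^{v_j}w=j$.
The number of ideal outcome ranks at or below $v_j$ has mean $j$ in arm zero, and mean within $n\gamma$ of $j$ in arm one.
Each count depends on only $n$ patients, so its two-sided tail is at most $2\exp(-2x^2/n)$.
With probability at least $1-\alpha$, all counts are therefore within $x=\sqrt{n\log(4n/\alpha)/2}$ of their means.
By monotonicity, the two counting functions then differ by at most $2x+1+n\gamma$ at every rank.
Evaluate them at $F_0(y)$.
By Proposition~\ref{prop:trim}(ii), passing to $R_0,R_1$ costs at most $D$.

\emph{Part (ii).}
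The difference of the ideal outcome sums has $B=1$, and has mean $r\Delta_w$ under equal copulas.
Apply \eqref{eq:mcdiarmid}.
The missing patients change the difference by at most $D$.

\emph{Part (iii).}
Let $\Psi^\ast$ be $\Psi$ computed on the ideal sets.
It has $B=2r$, and
\begin{equation}
\label{eq:psi}
|\Psi^\ast(\delta)-\Psi(\delta)|\le r^2-|R_0||R_1|\le rD .
\end{equation}
Under equal copulas and an additive effect, symmetry gives $\EE[\Psi^\ast(\Delta)]=0$.
Now use \eqref{eq:mcdiarmid} with $x=2r\sqrt{n\log(2/\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}

Take $C_2\ge10/\pi_0$, so that Proposition~\ref{prop:quota} applies.
Condition on a pilot with $r\ge\pi_0n/4$.
Let $V,V'$ be independent copies of $Q_0(U)$, where $U$ has density $w\le4/\pi_0$.
With $\lambda=\sqrt{8/\pi_0}$, Chebyshev's inequality gives $\PP(|V-\theta_0|<\lambda\sigma)\ge1/2$.
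For $0<t\le\sigma$, cover this range by at most $3\lambda\sigma/t$ disjoint half-open intervals of length $t$.
Cauchy--Schwarz gives
\[
\PP(|V-V'|<t)\ge\frac{t}{12\lambda\sigma}.
\]
Under equal copulas, independence of the arms gives
\[
\EE[\Psi^\ast(\Delta-t)]=r^2\,\EE[\sign(V'-V+t)]=r^2\,\PP(|V-V'|<t).
\]

Let $\tau$ denote the right side of the inequality in \eqref{eq:interval}.
By \eqref{eq:mcdiarmid}, the coupling bound, and \eqref{eq:psi}, with probability at least $1-\alpha/2$,
\[
\Psi(\Delta-t)/r\ge\frac{rt}{12\lambda\sigma}-\tau .
\]
The same statement holds for $-\Psi(\Delta+t)/r$.
On the event in Proposition~\ref{prop:quota}, $\tau\le2n\varepsilon_n$.
Take $t=C_2\sigma\varepsilon_n\le\sigma$ with $C_2>192\lambda/\pi_0$.
Both lower bounds then exceed $\tau$.
In particular both retained sets are nonempty, and monotonicity of $\Psi$ confines $\cI_n$ to $[\Delta-t,\Delta+t]$.
The pairwise differences are almost surely distinct, so $\Psi(\hat\Delta)=0$ and $\hat\Delta\in\cI_n$. \qed

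\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

We build two priors whose effects differ by $\delta$ and whose data laws are at total variation distance $o(1)$.
Le Cam's two-point argument then gives $\mathcal R_{n,K}(\delta/2)\ge1/2-o(1)$.
Random margins will hide everything except ranks.
Distributions of this kind are known \citep{gravin}, and we include a short proof of the form needed.
Write $[M]=\{1,\ldots,M\}$.

\begin{lemma}[Hiding positions]
\label{lem:hide}
For every $M$ and $\zeta>0$, there are $M'$ and a random strictly increasing map $\rho:[M]\to[M']$ with the following property.
Whenever $A,B\subseteq[M]$ have equal size, the laws of $\rho(A)$ and $\rho(B)$ are within $\zeta$ in total variation.
\end{lemma}

\begin{proof}
The sum of these distances is the maximum of
\[
\EE\sum_{|A|=|B|}\{g_{A,B}(\rho(A))-g_{A,B}(\rho(B))\}
\]
over families of functions $g_{A,B}$ from subsets of $[M']$ to $[0,1]$.
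By the minimax theorem, it suffices to make this at most $\zeta$ for each fixed family, using a deterministic $\rho$.
Color each subset of size at most $M$ by the values of all the $g_{A,B}$, rounded down to multiples of $\zeta4^{-M}$.
The number of colors does not depend on $M'$.
For large $M'$, Ramsey's theorem gives an $M$-element set whose subsets have colors depending only on their size.
Let $\rho$ enumerate that set.
\end{proof}

\emph{Common construction.}
Give each patient a group $J$ uniform on $[K]$, a position $t$ uniform on $(0,1)$, and uniforms $\xi_1,\ldots,\xi_K$, all independent.
Set $X_k=1+t$ if $J=k$, and $X_k=\xi_k$ otherwise.
The law of $Y^0$ given these variables will depend only on $(J,t)$.
It will be piecewise continuous in $t$ in total variation, and each prior will use finitely many such laws.
Put
\[
L_k^0=\varphi_k(X_k),\qquad L_k^1=X_k-1-\pi_0,\qquad Y^1=Y^0+\Delta,
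\]
where each $\varphi_k$ is strictly increasing and negative.
Arm zero is never rescued, and arm one is rescued exactly when $t>\pi_0$.
The copula is common, the margins are continuous, and $\pi=\pi_0$.
Set all post-rescue measurements to zero.
Under both priors, $Y^1$ will have one and the same conditional law for every $(J,t)$ with $t\le\pi_0$.
The arm-one data then carry no information.

\emph{Reduction to ordered outcomes.}
Let $\varphi_k(x)=x-3$ on $(0,1)$.
Divide $(1,2)$ into $M$ equal cells and $(-2,-1)$ into $M'$ equal cells.
Let $\varphi_k$ map cell $i$ linearly onto cell $\rho_k(i)$, where the $\rho_k$ are independent maps from Lemma~\ref{lem:hide}.
Both priors use this same distribution of margins.

Let $\mathcal O$ consist of the arm-zero groups, uniforms $\xi$, and outcomes, together with the order of the positions within each group.
Fix $n$ and $K$, and let $M\to\infty$.
With probability tending to one, all positions fall in distinct cells.
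The outcomes can also be coupled to agree, with probability tending to one, with outcomes generated from the cell midpoints.
After this replacement, the relative positions within cells are independent uniforms, independent of the cells and outcomes.

Beyond $\mathcal O$ and those uniforms, the data reveal only the sets $\rho_k(A_k)$, where $A_k$ is the set of cells occupied by group $k$.
Their joint law, given all patient variables, is within $K\zeta$ of a law that depends only on the sizes $|A_k|$.
Choose $M$ large and $\zeta$ small as functions of $n$ and $K$.
The data are then within $o(1)$ of a randomization of $\mathcal O$ that is the same under both priors.

The groups, the uniforms, and the orders have the same law under both priors.
Given them, it remains to compare the lists of outcomes, ordered by position, in each group.
These lists will be independent across groups.
For an integer $L\ge1$, a union bound gives
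\begin{equation}
\label{eq:groups}
\PP(\text{some arm-zero group has more than }L\text{ patients})\le2n\Bigl(\frac{2en}{KL}\Bigr)^L .
\end{equation}

\emph{Part (i).}
We use moment matching, as in lower bounds for large alphabets \citep{wuyang}.
Let $p_0,p_1,\ldots$ be the orthonormal Legendre polynomials on $(\pi_0,1)$.
Set $f=1$ on $(0,\pi_0]$ and
\[
f(t)=-\sum_{j<L}p_j(t)\int_0^{\pi_0}p_j(u)\dd u,\qquad \pi_0<t<1 .
\]
Then $\int_0^1fp=0$ for every polynomial $p$ of degree less than $L$.
The Legendre recurrence gives $\sup_{[0,1]}|p_j|\le C^{j+1}$.
Hence $B=\sup|f|\le A^L$ for a constant $A=A(\pi_0)>1$.
Take $L=\lfloor\kappa\log n\rfloor$ with $\kappa=1/(20\log A)$, so that $B\le n^{1/20}$.
If $C_3$ is large enough, \eqref{eq:groups} tends to zero for $K\ge C_3n/\log n$.

Let $\delta=n^{-1/3}$.
Under the first prior, $Y^0\sim N(0,1)$ independently of $t$, and $\Delta=0$.
Under the second, $Y^0\sim N(\delta f(t),1)$ given $t$, and $\Delta=-\delta$.
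In both cases $Y^1\sim N(0,1)$ for $t\le\pi_0$, and $\Var(Y^0)\le2$.

Consider a group of size $j\le L$, and two independent vectors $(t_{(i)})$ and $(t'_{(i)})$ of $j$ uniform order statistics.
The chi-square divergence of the second law of its ordered outcomes from the first is
\[
\EE\exp\Bigl\{\delta^2\sum_{i=1}^jf(t_{(i)})f(t'_{(i)})\Bigr\}-1 .
\]
Each $t_{(i)}$ has a polynomial density of degree $j-1$, so $\EE[f(t_{(i)})]=0$.
For large $n$ the exponent is at most one in absolute value.
Using $e^x\le1+x+x^2$ bounds the divergence by $\delta^4B^4L^2$.
There are at most $2n$ nonempty groups.
Outside the event in \eqref{eq:groups}, the conditional Kullback--Leibler divergence is therefore at most $2n^{-2/15}L^2\to0$.
Pinsker's inequality finishes this part.

\emph{Part (ii).}
Fix an integer $L>1/\epsilon$, so that \eqref{eq:groups} tends to zero.
Each patient receives a letter $1$, $2$, or $3$.
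The outcome $Y^0$ is then uniform on $(0,\delta)$, $(\delta,1)$, or $(1,1+\delta)$, respectively.
For $t\le\pi_0$, the first prior uses letter probabilities $v=(\delta,1-\delta,0)$ and $\Delta=0$.
The second uses $v'=(0,1-\delta,\delta)$ and $\Delta=-\delta$.
Both make $Y^1$ uniform on $(0,1)$ there.
It remains to choose the letter probabilities for $t>\pi_0$.

Identify a probability vector with a linear form in three noncommuting variables, and discard all terms of degree above $L$.
Suppose consecutive position intervals of lengths $s_1,\ldots,s_p$ partition $(0,1)$ and have letter probabilities $v_1,\ldots,v_p$.
In a group of size $j\le L$, the probability of an ordered word is $j!$ times its coefficient in
\begin{equation}
\label{eq:product}
\exp(s_1v_1)\cdots\exp(s_pv_p).
\end{equation}
This follows by conditioning on the multinomial counts in the intervals.

Let $\mathcal C$ be the convex hull of all products \eqref{eq:product} with $s_i>0$ and $\sum_is_i=1-\pi_0$.
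It is finite-dimensional and does not depend on $\delta$.
Its affine hull contains the products with arbitrary real $s_i$ of the same sum.
To see this, evaluate at \eqref{eq:product} any affine function that vanishes on $\mathcal C$.
The result is a polynomial in $s$ that vanishes on a relatively open subset of the hyperplane $\sum_is_i=1-\pi_0$, and hence on all of it.
The affine hull is therefore preserved by left multiplication by $g_\delta=\exp(-\pi_0v')\exp(\pi_0v)$.

Choose $x$ in the relative interior of $\mathcal C$.
Since $g_\delta\to1$ as $\delta\to0$, we have $x'=g_\delta x\in\mathcal C$ for some $\delta\in(0,1)$ depending only on $L$ and $\pi_0$.
Each of $x$ and $x'$ is a finite mixture of piecewise constant letter profiles on $(\pi_0,1)$.
Draw the profile of every group independently, from $x$ under the first prior and from $x'$ under the second.
The identity
\[
\exp(\pi_0v)\,x=\exp(\pi_0v')\,x'
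\]
shows that the ordered letters, and hence the ordered outcomes, have exactly the same law in every group of size at most $L$.
The outcomes lie in $(0,2)$, so the variance condition holds.
Together with \eqref{eq:groups}, this proves the result. \qed

\end{document}
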